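\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{A Sharp Robustness Bound for All Minimum Divergence Estimators Using Arrow's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many divergences have been proposed as robust substitutes for the likelihood. We determine the best guarantee that any of them can give. Suppose that the model has $M$ members, that a proportion $\epsilon$ of the data is contaminated, and that the estimate must lie within squared Hellinger distance $r>\epsilon$ of the true distribution. If the divergence is chosen without reference to the model, the largest probability of success that can be guaranteed is $M^{-\beta}$, where $\beta=\log(1-\epsilon)/\log(1-r)$, up to explicit factors that tend to one as $\epsilon\to0$. This holds however large the sample is. The bound is attained by ordinary maximum likelihood applied to $O(\log M)$ of the observations. In contrast, for $r>2\epsilon$, estimators built from pairwise tests succeed with probability tending to one. The proof rests on a structure theorem for invariant random orders, which we derive from Arrow's impossibility theorem.
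\end{abstract}

\section{Introduction}
Minimum divergence estimation fits a statistical model by selecting the member closest to the data. The Kullback--Leibler divergence gives the maximum likelihood estimator (MLE). Other choices, such as the Hellinger distance \cite{Beran} and the Basu--Harris--Hjort--Jones (BHHJ) divergence \cite{BHHJ}, were introduced to resist outliers. Much of their appeal is that one formula serves for every model. This paper determines how robust such a formula can be. We first describe the setting.

Let $\mathcal P$ be the set of strictly positive distributions on a finite alphabet $\mathcal X$, and let $S\subset\mathcal P$ be a model. The sample $\mathbf X=(X_1,\dots,X_n)$ is i.i.d.\ from
\begin{equation}\label{eq:mix}
(1-\epsilon)p+\epsilon\delta,
\end{equation}
where $p\in S$ is to be estimated and $\delta$ is an arbitrary distribution of outliers. For $\alpha>0$, the BHHJ estimator maximizes
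\begin{equation}\label{eq:bhhj}
l^{(\alpha)}(q)=\frac{1+\alpha}{\alpha n}\sum_{i=1}^n q(X_i)^\alpha-\sum_x q(x)^{1+\alpha}
\end{equation}
over $q\in S$. Dhadumia and Kumar \cite{DK1} derived a Cram\'er--Rao type bound from the Eguchi metric \cite{Eguchi} of this divergence and proposed it as a benchmark for robust estimation. They later extended it to Bregman divergences \cite{DK2}. Each of these bounds belongs to one divergence, and none involves $\epsilon$. They leave open which divergence is best under \eqref{eq:mix}, and how well the best one performs.

To cover all divergences at once, we retain only the fact that a divergence ranks the candidates. A \emph{criterion} assigns a strict total order $\prec$ on $\mathcal P$ to each sample. It may use independent auxiliary randomness. The estimate $\hat p_S$ is the greatest element of $S$ in this order. The criterion may depend on $\mathcal X$, $n$, $\epsilon$, the required accuracy and the size of the model, but not on the model itself. We measure error by the squared Hellinger distance $h^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$. For $0<\epsilon<r<1$, the best guaranteed probability of success is
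\begin{equation}\label{eq:Gamma}
\Gamma(n,M)\coloneqq\inf_{\mathcal X}\ \sup_{\text{criteria}}\ \inf_{|S|\le M,\ p\in S,\ \delta}\ \Pr\{h^2(\hat p_S,p)<r\}.
\end{equation}
We shall prove that, once $n$ exceeds a multiple of $\log M$,
\begin{equation}\label{eq:beta}
\Gamma(n,M)\asymp M^{-\beta},\qquad \beta\coloneqq\frac{\log(1-\epsilon)}{\log(1-r)},
\end{equation}
with constants free of $n$ and $M$. An optimal criterion keeps $O(\log M)$ observations and maximizes their likelihood. Thus, in the worst case, no method of down-weighting outliers improves on drawing a small subsample in the hope that it contains none.

The obstacle is not a lack of information. The estimator of Yatracos \cite{Yatracos} minimizes the largest discrepancy between $q$ and the empirical distribution on the sets $\{q'>q''\}$, where $q',q''\in S$. For $r>2\epsilon$, the triangle and Hoeffding inequalities show that it succeeds with probability at least
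\begin{equation}\label{eq:yat}
1-2M^2e^{-n(r-2\epsilon)^2/2}.
\end{equation}
It escapes \eqref{eq:beta} because its assessment of one candidate depends on the others.

\begin{remark}
Every estimator of the form $\arg\min_{q\in S}C(\mathbf X,q)$, with ties broken by a fixed order, comes from a criterion. No additivity, convexity or continuity of $C$ is needed. This includes Bregman divergences, $f$-divergences with or without smoothing, kernel and Wasserstein distances, and trimmed or penalized likelihoods. It also includes a draw from a generalized posterior proportional to $e^{-C(\mathbf X,q)}$ on $S$, which is obtained by subtracting independent Gumbel variables from the values of $C$.
\end{remark}

Section \ref{sec:orders} describes the structure of invariant random orders and deduces an inequality for them. Section \ref{sec:main} proves the main result and extends it to continuous sample spaces and smooth models. Section \ref{sec:end} concludes.

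Among related works, the robustness of minimum distance functionals is studied in \cite{Beran,DL}, and Roy et al.\ \cite{Roy} find the best trade-off between efficiency and breakdown within a large family of divergences. Those results concern population quantities or a fixed model. Estimators built from tests, with guarantees uniform over models, are developed in \cite{Yatracos,Birge,BBS}. The closest negative results known to us concern restricted objectives. Rohatgi et al.\ \cite{Rohatgi} show that sums of token-wise losses amplify misspecification by a factor proportional to the sequence length. Aiyer et al.\ \cite{Aiyer} show that the log-likelihood score cannot rank candidates by total variation. Our bound holds for every objective and has the exact exponent. The structure found in Section \ref{sec:orders} is a random counterpart of the lexicographic Ramsey theorem of Fishburn and Graham \cite{FG}. Its one-coordinate case is essentially due to Jacka and Warren \cite{JW}.

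\section{Invariant random orders and the structure induced on a grid}\label{sec:orders}
Fix an integer $B$, and write $[B]=\{1,\dots,B\}$ and $V=\Q^B$. Let $\mathcal G$ be the group of maps of $V$ that apply an increasing bijection of $\Q$ to each coordinate separately. A random total order $\prec$ on $V$ is \emph{invariant} if $\mathcal G$ preserves its law. In the application, a point of $V$ will record how much probability a candidate gives to each observation.

Fix an invariant order. Statements about it are meant almost surely. Since $V$ is countable, they hold for all points simultaneously. Intervals are taken with respect to $\prec$. We say that coordinate $i$ \emph{rules} an interval if $y\mapsto y_i$ is monotone and nonconstant on it. We use three standard facts.

\begin{itemize}
\item[(F1)] A sequence of random elements of a Polish space whose subsequences all have the same law is exchangeable, and hence conditionally i.i.d. This is the theorem of de Finetti and Ryll-Nardzewski \cite[Th.~1.1]{Kallenberg}. Applied to one coordinate at a time, it shows that if an array $(Y(z))_{z\in V}$ has a $\mathcal G$-invariant law, then arbitrary permutations of $\Q$ in each coordinate also preserve that law.

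\item[(F2)] Suppose that the law of $t\in[-\infty,\infty]$ is preserved by every increasing bijection of $\Q$ (extended to $\mathbb R$) that fixes a finite set $E$. Then $t\in E\cup\{\pm\infty\}$. Indeed, a compact real interval disjoint from $E$ has infinitely many disjoint images under these maps.

\item[(F3)] Let $f:\{\pm1\}^D\to\{\pm1\}$ be odd. Suppose that $f(a),f(b),f(c)$ are not all equal whenever, for every $i\in D$, the signs $a_i,b_i,c_i$ are not all equal. Then $f(\sigma)=\sigma_i$ or $f(\sigma)=-\sigma_i$ for some $i$. This is Arrow's theorem \cite{Arrow}, in the form given by Kalai \cite{Kalai}.
\end{itemize}

We first attach numerical scores to the points of $V$. For nonempty $D\subset[B]$, the \emph{$D$-fiber} of $z$ is the set of points that agree with $z$ outside $D$. For $\sigma\in\{\pm1\}^D$, write $z\to_\sigma w$ if $w$ is in this fiber and $\sigma_i(w_i-z_i)>0$ for all $i\in D$. A \emph{$\sigma$-ray} from $z$ is a deterministic sequence $z\to_\sigma w^1\to_\sigma w^2\to_\sigma\cdots$ with $\sigma_iw^k_i\to\infty$ for all $i\in D$. By invariance and (F1), the indicators $1\{w^k\prec z\}$ are exchangeable. Let $F_{D,\sigma}(z)$ be their limiting frequency, and put
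\[
F_D(z)\coloneqq\sum_\sigma F_{D,\sigma}(z).
\]
Any two $\sigma$-rays have subsequences that interleave to form a third, so the limit does not depend on the ray. It follows that $F_D$ is equivariant under $\mathcal G$, and that each $F_{D,\sigma}$ is nondecreasing along $\prec$ on every $D$-fiber. Moreover,
\begin{equation}\label{eq:sep}
F_D(z)=F_D(z'),\quad z\to_\sigma w,\quad z'\to_\sigma w
\quad\Longrightarrow\quad (w\prec z\iff w\prec z').
\end{equation}
To see this, take a ray with $w^1=w$. The events that $w^k$ lies between $z$ and $z'$ are exchangeable and have limiting frequency $|F_{D,\sigma}(z)-F_{D,\sigma}(z')|$. When this frequency is zero, none of the events occurs.

If two points of a $D$-fiber have different scores $F_D$, the scores determine their order. The following proposition deals with ties.

\begin{proposition}\label{prop:tie}
If $z\prec z'$ differ exactly on $D$ and $F_D(z)=F_D(z')$, then some $i\in D$ rules $[z,z']$.
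\end{proposition}

\begin{proof}
Let $A$ be the set of points $w$ in the $D$-fiber of $z$ with $F_D(w)=F_D(z)$. We claim that $A$ is dense in the fiber, for the usual topology of $\Q^D$. Given an open rational box, choose $w^1,w^2,\dots$ in it so that any two of $z,z',w^1,w^2,\dots$ differ in every coordinate of $D$. Their scores are exchangeable by (F1). A value that occurs twice in a conditionally i.i.d.\ sequence occurs infinitely often. Hence $A$ meets the box.

Suppose that $w\to_\sigma w'$ and $v\to_\sigma v'$, with all four points in $A$. By density there is $y\in A$ with $w\to_\sigma y$ and $v\to_\sigma y$. Three applications of \eqref{eq:sep}, with sign vectors $-\sigma$, $\sigma$ and $-\sigma$, give
\[
w\prec w'\iff w\prec y\iff v\prec y\iff v\prec v'.
\]
So there is an odd function $f$ such that, for $w\to_\sigma w'$ in $A$, we have $w\prec w'$ exactly when $f(\sigma)=1$. By density, three points of $A$ can be given any prescribed ordering in each coordinate of $D$. Since $\prec$ has no cycles, $f$ satisfies the hypothesis of (F3). Assume that $f(\sigma)=\sigma_i$, the other case being symmetric. Then
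\begin{equation}\label{eq:dict}
w,w'\in A,\quad w_i<w'_i\quad\Longrightarrow\quad w\prec w'.
\end{equation}
This holds even if $w$ and $w'$ share a coordinate in $D$, since we can pass through a point of $A$ that shares none with either and has an intermediate $i$th coordinate. In particular, $z_i<z'_i$.

Now let $y$ be any point of $V$ with $z\prec y\prec z'$, and put
\[
t(y)=\sup\{w_i: w\in A,\ w\prec y\}.
\]
By \eqref{eq:dict}, $z_i\le t(y)\le z'_i$. The formula for $t(y)$ makes sense for every realization of the order, and it is equivariant under maps of coordinate $i$ that fix $z_i$ and $y_i$. Thus (F2) gives $t(y)\in\{z_i,y_i\}$. Since $z'$ defines the same set $A$, we also have $t(y)\in\{z'_i,y_i\}$. Therefore $t(y)=y_i$. As $t(y)$ is nondecreasing in $y$, coordinate $i$ rules $[z,z']$.
\end{proof}

We next show that the ruling coordinates form a hierarchy.

\begin{proposition}\label{prop:list}
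One can assign to each $z$, equivariantly under $\mathcal G$, a possibly empty list of distinct coordinates $d_1(z),d_2(z),\dots$ with signs $o_1(z),o_2(z),\dots$, so that the following holds. If $z\ne z'$ differ exactly on $D$ and $F_D(z)=F_D(z')$, then for some $k$ the signed lists of $z$ and $z'$ agree in their first $k$ places, and
\begin{equation}\label{eq:list}
d_1,\dots,d_{k-1}\notin D,\qquad d_k\in D,\qquad
z\prec z'\iff o_k\,(z'_{d_k}-z_{d_k})>0.
\end{equation}
\end{proposition}

\begin{proof}
An \emph{$i$-block} is an interval on which coordinate $i$ is monotone and unbounded in both directions. Reflecting a coordinate preserves invariance, so in (a) and (b) it suffices to treat nondecreasing coordinates.

(a) \emph{If $i$ rules $[z,z']$, then $[z,z']$ lies in an $i$-block.} Consider the supremum of $y_i$ over all $y\succeq z$ such that coordinate $i$ is nondecreasing on $[z,y]$. By (F2) it is $z_i$ or $\infty$. It is at least $z'_i>z_i$, so it is $\infty$. The same argument extends the interval downwards from $z'$. The union of the two extensions is an $i$-block.

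(b) \emph{Distinct coordinates $i,j$ cannot rule the same interval.} Otherwise both rule some $[z,z']$. Let $U$ be the set of $y\succeq z$ such that both coordinates are nondecreasing on $[z,y]$. The variable $\sup\{y_i:y\in U,\ y_j\le z'_j\}$ is equivariant under maps of coordinate $i$ that fix $z_i$, and it exceeds $z_i$. By (F2) it is infinite. So some $y\in U$ has $y_i>z'_i$ and $y_j\le z'_j$. Likewise, some $y'\in U$ has $y'_j>z'_j$ and $y'_i\le z'_i$. Then $y_i>y'_i$ forces $y\succ y'$, while $y_j<y'_j$ forces $y\prec y'$.

(c) \emph{Intersecting blocks are nested.} Two intersecting $i$-blocks have the same direction of monotonicity, and unboundedness prevents either from extending beyond the other. Hence they coincide. Now let an $i$-block $H$ meet a $j$-block $H'$, where $j\neq i$. By (b), one of the two coordinates, say $i$, is constant on $H\cap H'$. Then $H$ has points on both sides of $H\cap H'$. Since $H'$ is an interval, $H'\subsetneq H$, and coordinate $i$ is constant on $H'$.

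The blocks containing $z$ therefore form a chain $H_1\supsetneq H_2\supsetneq\cdots$ with distinct ruling coordinates. Let $d_k(z)$ be the ruling coordinate of $H_k$ and $o_k(z)$ its direction. If $z$ and $z'$ are as in the statement, then by Proposition \ref{prop:tie} and (a) they lie in a common block ruled by a coordinate in $D$. The earlier blocks in both chains are exactly those that strictly contain this one. By (c), their ruling coordinates are constant on it. This proves \eqref{eq:list}.
\end{proof}

We now let the origin compete against $M-1$ random rivals. Independently of the order and of one another, draw the following:
\begin{itemize}
\item a set $I\subset[B]$ containing each coordinate independently with probability $\epsilon$;
\item sets $D_1,\dots,D_{M-1}\subset[B]$, each containing each coordinate independently with probability $r$;
\item fair signs $\xi_{a,i}$, for $1\le a<M$ and $i\in[B]$.
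\end{itemize}
Define the rival $z^a\in V$ by
\begin{equation}\label{eq:rival}
z^a_i=\begin{cases}0,& i\notin D_a,\\ -a,& i\in D_a\setminus I,\\ \xi_{a,i}\,a,& i\in D_a\cap I.\end{cases}
\end{equation}
A rival can exceed the origin only in the coordinates of $I$, which represent outliers. With $\beta$ as in \eqref{eq:beta}, put
\[
\Psi(r)\coloneqq\frac1{1-\beta}\Big(\frac{2}{r^2M}\Big)^{\beta}.
\]

\begin{theorem}\label{thm:order}
Let $0<\epsilon<r<1$ and $M\ge2$. Every invariant random order on $\Q^B$ satisfies
\begin{equation}\label{eq:order}
\Pr\{z^a\preceq0\text{ for all }a\}\le\Psi(r)+M(1-r)^B.
\end{equation}
\end{theorem}

\begin{proof}
Write $\rho=1-r$. Let $Y(z)$ consist of all the scores $F_D(z)$ and the signed list of $z$. This array has a $\mathcal G$-invariant law. By (F1), the conditional law of $(Y(0),Y(z^1),\dots,Y(z^{M-1}))$, given $I$, the sets $D_a$ and the signs, depends only on the sets $D_a$. Thus these values of $Y$, together with the sets $D_a$, are independent of $I$ and of the signs.

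Let $G$ be the first place in the list of $0$ whose coordinate belongs to $I$. If the list runs out, continue it with independent trials of success probability $\epsilon$. Then $\Pr\{G=k\}=\epsilon(1-\epsilon)^{k-1}$, and $G$ is independent of the above values of $Y$, the sets $D_a$ and the signs.

For $z\neq z'$ differing exactly on $D$, define
\[
b_k(z,z',D)=\begin{cases}1,&F_D(z')>F_D(z),\\ 1/2,&F_D(z')=F_D(z)\text{ and the list of $z$ first meets $D$ at place }k,\\ 0,&\text{otherwise.}\end{cases}
\]
Call all other triples $(z,z',D)$ degenerate, and set $b_k=1/2$ for them. Condition on $G=k$, the values of $Y$ and the sets $D_a$, and suppose that no $D_a$ is empty. If $b_k(0,z^a,D_a)=1$, then $z^a\succ0$. If it equals $1/2$, then by \eqref{eq:list} the comparison is decided by the fair sign $\xi_{a,d_k(0)}$. These signs are independent for different $a$. Hence the left side of \eqref{eq:order} is at most
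\begin{equation}\label{eq:sum}
M\rho^B+\sum_{k\ge1}\epsilon(1-\epsilon)^{k-1}P_k,\qquad
P_k\coloneqq\E\prod_{a}\big(1-b_k(0,z^a,D_a)\big).
\end{equation}
We claim that
\begin{equation}\label{eq:Pk}
P_k\le \frac{2}{r^2\rho^{k-1}M}.
\end{equation}

Let $Z$ have the uniform law $\mu$ on $[R]^B$. Obtain $Z'$ by resampling the coordinates of $Z$ in a random set $D$ distributed as $D_1$. For a fixed realization of $Y$, put
\[
u(z)=\E[b_k(Z,Z',D)\mid Z=z].
\]
By (F1), we may replace the origin and its rivals by $Z$ and $M-1$ independent resamplings of it, provided that no value is drawn twice in the same coordinate. Therefore
\begin{equation}\label{eq:grid}
P_k\le\E\big[(1-u(Z))^{M-1}\big]+BM^2/R.
\end{equation}

Keep $Y$ fixed. Give coordinate $i$ the type $\tau_i(z)=1$ if it occurs before place $k$ in the list of $z$, type $2$ if it occurs at place $k$, and type $0$ otherwise. Call $(z,z',D)$ \emph{admissible} if no $i\in D$ has type $1$ at both points and no $i\notin D$ has type $2$ at both points. Every admissible triple satisfies
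\begin{equation}\label{eq:anti}
b_k(z,z',D)+b_k(z',z,D)=1.
\end{equation}
This is clear if the triple is degenerate or the scores differ. If the scores are equal, the place supplied by Proposition \ref{prop:list} cannot come before $k$, by the first condition, or after $k$, by the second. So both terms equal $1/2$.

The key estimate is that, for every $A\subset[R]^B$,
\begin{equation}\label{eq:psd}
\Pr\{Z\in A,\ Z'\in A,\ (Z,Z',D)\text{ is admissible}\}\ge r^2\rho^{k-1}\mu(A)^2.
\end{equation}
Let $\Pi$ be the $R\times R$ matrix with all entries $1/R$, and let $T=\rho\,\Id+r\Pi$. The admissible transitions of one coordinate, from type $s$ to type $t$, have matrix $Q_{st}$, where $Q_{11}=\rho\,\Id$, $Q_{22}=r\Pi$, and $Q_{st}=T$ otherwise. Define a block matrix $\widetilde Q$ by
\begin{equation}\label{eq:block}
\widetilde Q_{st}=\Pi+\big(\rho\,1\{s,t\le1\}+r\,1\{s=t=1\}\big)(\Id-\Pi),\qquad s,t\in\{0,1,2\}.
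\end{equation}
Thus $\widetilde Q_{00}=\widetilde Q_{01}=T$, $\widetilde Q_{11}=\Id$ and $\widetilde Q_{s2}=\Pi$. With $(c_0,c_1,c_2)=(1,\sqrt\rho,r)$, we have $Q_{st}\ge c_sc_t\widetilde Q_{st}\ge0$ entrywise. Let $\Pi_3$ be the $3\times3$ block matrix all of whose blocks are $\Pi$. By \eqref{eq:block}, both $\Pi_3$ and $\widetilde Q-\Pi_3$ are positive semi-definite. Hence so is $\widetilde Q^{\otimes B}-\Pi_3^{\otimes B}$. Put
\[
g(z,\tau)=1_A(z)\,1\{\tau=\tau(z)\}\prod_ic_{\tau_i},
\]
and use the inner product that averages over $z$ and sums over $\tau$. The left side of \eqref{eq:psd} is then at least
\[
\langle g,\widetilde Q^{\otimes B}g\rangle\ge\langle g,\Pi_3^{\otimes B}g\rangle
=\Big(\E\Big[1_A(Z)\prod_ic_{\tau_i(Z)}\Big]\Big)^2\ge r^2\rho^{k-1}\mu(A)^2.
\]
The last step holds because at most $k-1$ coordinates have type $1$ and at most one has type $2$.

Take $A=\{u\le s\}$. Interchanging $Z$ and $Z'$ preserves the law of $(Z,Z',D)$, so \eqref{eq:anti} and \eqref{eq:psd} give
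\[
s\mu(A)\ge\E[1_A(Z)u(Z)]\ge\tfrac12r^2\rho^{k-1}\mu(A)^2.
\]
Thus $\mu\{u\le s\}\le2s/(r^2\rho^{k-1})$, and
\[
\E\big[(1-u(Z))^{M-1}\big]=\int_0^1(M-1)(1-s)^{M-2}\mu\{u\le s\}\,ds\le\frac2{r^2\rho^{k-1}M}.
\]
Averaging over $Y$ and letting $R\to\infty$ in \eqref{eq:grid} proves \eqref{eq:Pk}.

Finally, $\rho^\beta=1-\epsilon$ implies $\Pr\{\rho^{1-G}>y\}\le y^{-\beta}$ for all $y>0$. With $c=2/(r^2M)$, the sum in \eqref{eq:sum} is therefore at most
\[
\E\min\{1,c\rho^{1-G}\}\le\int_0^1(c/t)^\beta\,dt=\Psi(r).\qedhere
\]
\end{proof}

Ramsey's theorem removes the assumption of invariance.

\begin{corollary}\label{cor:finite}
Given $\epsilon,r,M,B$ as above and $\gamma>0$, there is $K_0$ with the following property. For every random total order on $[K_0]^B$, there are strictly increasing maps $s_i:\{-M,\dots,M\}\to[K_0]$, $i\in[B]$, such that the order pulled back by $(s_1,\dots,s_B)$ satisfies \eqref{eq:order} with $\gamma$ added to the right side.
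\end{corollary}

\begin{proof}
A subgrid of side $l$ is a product of $B$ sets of size $l$. The product Ramsey theorem \cite{GRS} states that, if the subgrids of side $l$ of a sufficiently large grid are colored with a given number of colors, then within some subgrid of prescribed side they all have the same color.

Suppose that the corollary fails for every $K_0$. Color each subgrid by the law of the order it induces on $[l]^B$, rounded to a fixed precision. Applying the theorem for $l=1,\dots,m$, we obtain a counterexample of side $m$ in which the laws on any two subgrids of equal side differ by at most $1/m$ in total variation. Along a subsequence of $m$, these laws converge for every $l$. The limits are consistent under restriction to arbitrary subgrids, so they define an invariant random order on $\Q^B$. This order violates \eqref{eq:order} by at least $\gamma$, a contradiction.
\end{proof}

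\section{A Sharp Robustness Bound}\label{sec:main}
We can now determine the benchmark \eqref{eq:Gamma}.

\begin{theorem}\label{thm:main}
Let $0<\epsilon<r<1$ and $M\ge2$, and put
\[
\beta=\frac{\log(1-\epsilon)}{\log(1-r)},\qquad
m=\left\lceil\frac{\log\big((1+1/\beta)M\big)}{-\log(1-r)}\right\rceil.
\]
For every $n\ge m$,
\begin{equation}\label{eq:main}
\frac{(1-\epsilon)\beta^\beta}{(1+\beta)^{1+\beta}}\,M^{-\beta}
\ \le\ \Gamma(n,M)\ \le\
\frac{(2/r^2)^\beta}{1-\beta}\,M^{-\beta}.
\end{equation}
The MLE based on $X_1,\dots,X_m$ achieves the lower bound. The upper bound holds for all $n\ge1$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} With probability $(1-\epsilon)^m$, the first $m$ observations all come from $p$. Given this, if $h^2(p,q)\ge r$, Markov's inequality yields
\[
\Pr\Big\{\prod_{i\le m}q(X_i)\ge\prod_{i\le m}p(X_i)\Big\}\le\Big(\sum_x\sqrt{p(x)q(x)}\Big)^m\le(1-r)^m.
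\]
The probability of success is thus at least $(1-\epsilon)^m(1-M(1-r)^m)$. By the choice of $m$, the first factor is at least $(1-\epsilon)((1+1/\beta)M)^{-\beta}$ and the second is at least $1/(1+\beta)$.

\emph{Upper bound.} We construct a random model on which a given criterion faces the contest \eqref{eq:rival}. Fix $n$ and $r'\in(r,1)$. Take a large $B\geq n$, and let $K_0$ be given by Corollary \ref{cor:finite}, with $r'$ in place of $r$ and $\gamma=1/B$. We use three further integers $K>K_0$, $\Lambda\ge2$ and $L$. Below, $o(1)$ denotes a quantity that can be made arbitrarily small by taking $B,K,\Lambda,L$ large in this order, uniformly over criteria.

The alphabet is $\mathcal X=[B]\times[L]$, viewed as $B$ rows of $L$ letters. Letters receive labels in $[K]$, and labels are added modulo $K$. Put
\[
\pi_j=\frac{\Lambda^{-j}}{\sum_{i\in[K]}\Lambda^{-i}},\qquad w(j)=\frac1{K\pi_j},\qquad
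\eta=\Lambda^{-K},\qquad \bar\pi_j=(1-\eta)\pi_j+\frac\eta K.
\]
Then $\eta/\pi_K\le2/\Lambda$, so $\bar w\coloneqq\sum_j\bar\pi_jw(j)=1+O(1/\Lambda)$. A labeling $\ell:\mathcal X\to[K]$ defines $p_\ell\in\mathcal P$ by $p_\ell(x)\propto w(\ell(x))$. Fix any criterion on $\mathcal X$.

\emph{Step 1: A random order on a grid.} Draw $n$ letters uniformly, subject to their lying in distinct rows, and call them observed. Draw independent uniform labels $U_1,\dots,U_B$. For each row $b$ and each $s\in[K_0]$, form a labeling of that row as follows. Its observed letter, if there is one, receives $U_b+s$. Every other letter receives a fresh independent label with law $\bar\pi$.

A point of $[K_0]^B$ selects one labeling for each row, and hence a member of $\mathcal P$. The criterion, applied to the observed letters, therefore gives a random total order on $[K_0]^B$. Points that yield the same distribution are ordered lexicographically. Let $s_1,\dots,s_B$ be the maps that Corollary \ref{cor:finite} supplies for this order, and put $t_b(a)=s_b(a)-s_b(0)$. These numbers are deterministic and satisfy $|t_b(a)|<K_0$.

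\emph{Step 2: The model and the contamination.} Flag each letter independently with probability $\eta$. Give the letters independent labels $\ell(x)$, uniform for flagged letters and with law $\pi$ for the others. We call the flag and label of a letter its \emph{mark}. The true distribution is $p=p_\ell$, and $\delta$ is uniform on the flagged letters. The event that no letter is flagged has probability $o(1)$, and on it $\delta$ is chosen arbitrarily.

Draw sets $D_a$ and signs $\xi_{a,b}$ as in \eqref{eq:rival}, with $r'$ in place of $r$. For $1\le a<M$, define the label $\ell^a(x)$ of a letter in row $b$ by the following rules, making all draws independently.
\begin{itemize}
\item If $b\notin D_a$, then $\ell^a(x)=\ell(x)$.
\item If $b\in D_a$ and $x$ is flagged, then $\ell^a(x)=\ell(x)+t_b(\xi_{a,b}\,a)$.
\item If $b\in D_a$ and $x$ is unflagged, put $\Delta=-t_b(-a)\geq 1$. If $\ell(x)>\Delta$, then $\ell^a(x)=\ell(x)-\Delta$. Otherwise draw $\ell^a(x)$ from
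\[
\pi'_j=\frac{\pi_j-\pi_{j+\Delta}}{\pi_1+\dots+\pi_\Delta},
\]
where in this formula $\pi_{j+\Delta}=0$ if $j+\Delta>K$.
\end{itemize}
The second rule preserves the uniform law and the third preserves $\pi$. So $\ell^a(x)$ always has law $\bar\pi$. The model is $S=\{p,p^1,\dots,p^{M-1}\}$, where $p^a=p_{\ell^a}$.

Fix the sets $D_a$ and the signs, and let $x$ lie in a row of $D_a$. Let $\chi^2$ be the chi-square divergence of the joint law of the mark of $x$ and $\ell^a(x)$ from the product of its marginals. Using $\bar\pi\ge(1-\eta)\pi$, we get
\[
1+\chi^2\le\sum_{j>\Delta}\frac{\pi_j}{\pi_{j-\Delta}}
+(\pi_1+\dots+\pi_\Delta)\sum_j\frac{(\pi'_j)^2}{\pi_j}
+\frac{\eta}{(1-\eta)\pi_K}
\le\frac K\Lambda+1+\frac4\Lambda.
\]
The maximal correlation of two random variables is the largest correlation between a function of one and a function of the other. It is at most $\sqrt{\chi^2}$ by the Cauchy--Schwarz inequality. For the mark of $x$ and $\ell^a(x)$, it is therefore at most
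\begin{equation}\label{eq:zeta}
\zeta\coloneqq\sqrt{(K+4)/\Lambda}.
\end{equation}

\emph{Step 3: The rivals are far from $p$.} For $x$ in a row of $D_a$, \eqref{eq:zeta} gives
\[
\E\sqrt{w(\ell(x))w(\ell^a(x))}\le\big(\E\sqrt{w(\ell(x))}\big)^2+\zeta\bar w.
\]
As $\Lambda\to\infty$, we have $\pi_1\to1$ and the right side tends to $1/K$. The law of large numbers within rows shows that $h^2(p,p^a)=|D_a|/B+o(1)$ with probability $1-o(1)$. Also $|D_a|/B$ tends to $r'$ in probability. Hence
\begin{equation}\label{eq:far}
\Pr\{h^2(p,p^a)>r\text{ for all }a\}=1-o(1).
\end{equation}

\emph{Step 4: The labels at the observations.} Draw the sample from \eqref{eq:mix}, recording which observations come from $\delta$. Compare its joint law with the reference law under which the observations are uniform and independent of the marks and of the outlier indicators. The density is
\[
\prod_{i\text{ clean}}\frac{w(\ell(X_i))}{\hat w}\ \prod_{i\text{ outlier}}\frac{1\{X_i\text{ is flagged}\}}{\hat\eta},
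\]
where $\hat w$ is the average of $w(\ell(x))$ over $\mathcal X$ and $\hat\eta$ is the proportion of flagged letters. Replacing these averages by $\bar w$ and $\eta$ changes the density by $o(1)$ in $L^1$, by the law of large numbers. The new density is a product, and it alters only the marks of the observed letters. An outlier becomes flagged with a uniform label. Since $\pi_jw(j)=1/K$, a clean observation becomes unflagged with a uniform label, up to an error $O(1/\Lambda)$. The observations lie in distinct rows with probability at least $1-n^2/B-o(1)$.

Up to $o(1)$ in total variation, we may therefore generate the experiment as follows. The observed letters are drawn as in Step 1. The observed letter in row $b$ has label $U_b+s_b(0)$ and is flagged independently with probability $\epsilon$. All other marks have their original independent laws. The rivals are then formed as in Step 2.

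Let $I$ contain the rows whose observed letter is flagged, together with each unobserved row independently with probability $\epsilon$. Then $I$ has the law used in \eqref{eq:rival}, and it is independent of the observed letters and their labels. Define $z^a$ by \eqref{eq:rival}. Outside an event of probability at most $nK_0/K$, all observed labels exceed $K_0$. In that case, rival $a$ gives the observed letter in row $b$ exactly the label
\begin{equation}\label{eq:match}
U_b+s_b(z^a_b).
\end{equation}

\emph{Step 5: The labels at the other letters.} We show that $\Pr\{p^a\prec p\text{ for all }a\}$ changes by $o(1)$ if, for every $a$, the labels $\ell^a(x)$ of the unobserved letters in the rows of $D_a$ are replaced by fresh independent labels with law $\bar\pi$.

Condition on the observed letters and their marks, outside the exceptional event of Step 4. Condition also on the sets $D_a$, the signs and the randomness of the criterion. The order $\prec$ is now fixed. Given all the marks, the rivals are independent, both before and after the replacement. Both conditional probabilities that $p$ wins are thus products over $a$ of factors in $[0,1]$. It suffices to bound the expected absolute change in one factor.

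Fix $a$, and condition further on the marks outside the rows of $D_a$. On the unobserved letters in the rows of $D_a$, let $W$ be the vector of marks and $W'$ the vector of labels $\ell^a(x)$. The maximal correlation of a family of independent pairs equals the largest maximal correlation of a single pair \cite{Wits}. So \eqref{eq:zeta} gives, for every fixed set $E$,
\begin{equation}\label{eq:fixed}
\E\big|\Pr\{W'\in E\mid W\}-\Pr\{W'\in E\}\big|\le\zeta.
\end{equation}
The event $p^a\prec p$ has the form $\{W'\in E_W\}$. Because $\prec$ is a total order, the sets $E_W$ form a chain under inclusion. Group them by the integer part of $\Pr\{W'\in E\}/\sqrt\zeta$, and keep the smallest and largest set in each group. This retains at most $2+2/\sqrt\zeta$ sets. Every set in the chain lies between two of them whose probabilities differ by at most $\sqrt\zeta$. By \eqref{eq:fixed}, for $\zeta\le1$,
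\[
\E\sup_{E\text{ in the chain}}\big|\Pr\{W'\in E\mid W\}-\Pr\{W'\in E\}\big|\le5\sqrt\zeta.
\]
The replacement therefore changes the probability that $p$ wins by at most $5M\sqrt\zeta+nK_0/K=o(1)$.

\emph{Step 6: Conclusion.} In any one row, the nonzero coordinates of $z^1,\dots,z^{M-1}$ are distinct. The corresponding labelings in Step 1 are thus independent away from the observed letter. Together with \eqref{eq:match}, this identifies the modified experiment, outside the exceptional event, with that of Step 1. Under this identification, $p$ and $p^a$ are the distributions at the grid points $(s_b(0))_b$ and $(s_b(z^a_b))_b$. The order on the grid is independent of $I$, the sets $D_a$ and the signs. Corollary \ref{cor:finite} now gives, in the original experiment,
\[
\Pr\{p^a\prec p\text{ for all }a\}\le\Psi(r')+o(1).
\]
This is an average over $(S,p,\delta)$. By \eqref{eq:far}, there is a fixed triple in which every rival has squared Hellinger distance greater than $r$ from $p$, and $\Pr\{\hat p_S=p\}\le\Psi(r')+o(1)$. The errors are uniform over criteria, since the numbers $t_b(a)$ range over a finite set. Hence $\Gamma(n,M)\le\Psi(r')$, and letting $r'\downarrow r$ completes the proof.
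\end{proof}

\begin{remark}
For fixed $r$, both constants in \eqref{eq:main} tend to one as $\epsilon\to0$. In particular, if $\epsilon\to0$ and $\epsilon\log M\to c$, then, uniformly in $n\ge m$,
\[
\Gamma(n,M)\longrightarrow\exp\Big(\frac{c}{\log(1-r)}\Big).
\]
The success probability is continuous in $\delta$. So the theorem is unchanged if $\delta$ is required to have full support, as in \cite{DK1}.
\end{remark}

The next example shows that the BHHJ estimator is far from attaining the bound.

\begin{example}
Fix $\alpha>0$ and $n$, and take $2L+1$ letters. Let $p$ be uniform on the first $L$. Let $q$ put mass $s=1/(2n)$ on the last letter and spread the rest uniformly over the second $L$. Let $\delta$ be concentrated on the last letter. If the sample contains $k$ outliers, then by \eqref{eq:bhhj},
\[
l^{(\alpha)}(q)-l^{(\alpha)}(p)\longrightarrow s^\alpha\Big(\frac{(1+\alpha)k}{\alpha n}-s\Big)\qquad\text{as }L\to\infty.
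\]
The limit is positive for $k\ge1$, while $h^2(p,q)=1$. A small perturbation makes $p$ and $q$ strictly positive and preserves both the comparison and the inequality $h^2(p,q)>r$. The BHHJ estimator can therefore guarantee a success probability of at most $(1-\epsilon)^n$, even on two-point models.
\end{example}

The limitation persists for continuous data and for smooth parametric models.

\begin{proposition}\label{prop:ext}
(a) Theorem \ref{thm:main} holds if the infimum over alphabets in \eqref{eq:Gamma} is dropped and $\mathcal P$ is the set of positive densities on $\mathbb R^d$.

(b) Fix $n$, $M$ and $\gamma>0$, and let the alphabet be sufficiently large. Consider a criterion that has a greatest element in every compact model, such as a lower semicontinuous divergence with ties broken lexicographically. Then there are a smooth embedded arc $S\subset\mathcal P$, a point $p\in S$ and a distribution $\delta$ such that
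\[
\Pr\{h^2(\hat p_S,p)<r\}\le\Psi(r)+\gamma.
\]
The Fisher--Rao length of $S$ is at most an absolute constant times $M$.
\end{proposition}

\begin{proof}
(a) The proof of the lower bound is unchanged. For the upper bound, partition $\mathbb R^d$ into finitely many cells of positive measure and fix a positive density on each. Mixing these densities embeds a finite simplex in $\mathcal P$ and preserves $h^2$. A sample of cells can be converted into a sample of points by auxiliary randomness. Every criterion on $\mathbb R^d$ thus induces one on any given finite alphabet, and Theorem \ref{thm:main} applies. The same argument carries the construction from one finite alphabet to every larger one.

(b) Choose $r'>r$ with $\Psi(r')\le\Psi(r)+\gamma/3$. Choose $s_0>0$ so that $ns_0\le\gamma/3$, $\sqrt{s_0}<r'-r$ and $2\sqrt{s_0}<1-r$. Write the alphabet as $\mathcal X\cup\{*\}$. To each positive distribution $q$ on $\mathcal X$ associate the segment
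\[
q_s=(1-s)q+s1_{\{*\}},\qquad s_0\le s\le1-s_0.
\]
These segments are disjoint, so ranking each $q$ by the best point of its segment defines a criterion on $\mathcal X$. By Step 6 above, there are $p$, $\delta$ and rivals $p^a$ with $h^2(p,p^a)>r'$, such that $p$ wins with probability at most $\Psi(r')+\gamma/3$.

Take $p_{s_0}$ as the true distribution. This changes the law of the sample by at most $ns_0$ in total variation. The Hellinger affinity of $p_{s_0}$ with any point of a rival segment is at most $1-r'+\sqrt{s_0}$. Its affinity with any point of the slice $s=1-s_0$ is at most $2\sqrt{s_0}$. All these points lie in the open set $O=\{h^2(\cdot,p_{s_0})>r\}$.

Follow the segment of $p$ to the slice. Then visit the distinct rival segments in turn, moving between them within the slice, running along each, and returning by a nearby path in $O$. Round the corners and perturb the connecting paths within $O$ to remove crossings, which is possible in dimension at least three. The result is an embedded arc of length $O(M)$ that contains all the segments and lies in $O$ except along the segment of $p$. The estimate can succeed only if that segment contains the best point of the arc, and this requires $p$ to win.
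\end{proof}

The length in part (b) does not depend on $n$. For $r>2\epsilon$, the estimator in \eqref{eq:yat}, applied to a fine net of the arc, still succeeds with probability tending to one, uniformly over such arcs.

\section{Summary and Concluding Remarks}\label{sec:end}
We have obtained a benchmark for robust estimation that applies to every divergence and depends explicitly on the amount of contamination. On models of size $M$, the best guaranteed probability of success is of order $M^{-\beta}$, and maximum likelihood on $O(\log M)$ observations attains it. Since this tends to zero with $M$ for every $\epsilon>0$, no single divergence can match the uniform guarantees of estimators built from tests. To obtain those guarantees, an estimator must let its comparison of two candidates depend on the other members of the model.

The reason is that a divergence ranks all candidates transitively. By Propositions \ref{prop:tie} and \ref{prop:list}, an invariant ranking can respond systematically to the probabilities assigned to the observations only by consulting those observations one after another. To eliminate $M$ rivals it must consult about $\log M/|\log(1-r)|$ of them, and a single outlier among these lets a rival win. The probability that there is no such outlier is about $M^{-\beta}$.

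The bound concerns the worst case over models. The unfavorable model depends on the criterion and on $n$, so the result is consistent with the asymptotic robustness of minimum divergence estimators in a fixed regular model. It does not cover divergences that are tuned to the model. Finally, the finite alphabets produced by the Ramsey argument are extremely large. This is immaterial for continuous data, but we have not determined the smallest alphabet on which the exponent $\beta$ appears.

\begin{thebibliography}{99}
\bibitem{Aiyer} S. Aiyer, Y. Mansour, S. Moran and H. Shao, ``A theoretical framework for statistical evaluability of generative models,'' arXiv:2604.05324, 2026.
\bibitem{Arrow} K. J. Arrow, \emph{Social Choice and Individual Values}. Wiley, 1951.
\bibitem{BBS} Y. Baraud, L. Birg\'e and M. Sart, ``A new method for estimation and model selection: $\rho$-estimation,'' \emph{Invent. Math.}, vol.~207, 2017.
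\bibitem{BHHJ} A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones, ``Robust and efficient estimation by minimising a density power divergence,'' \emph{Biometrika}, vol.~85, 1998.
\bibitem{Beran} R. Beran, ``Minimum Hellinger distance estimates for parametric models,'' \emph{Ann. Statist.}, vol.~5, 1977.
\bibitem{Birge} L. Birg\'e, ``Model selection via testing: an alternative to (penalized) maximum likelihood estimators,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~42, 2006.
\bibitem{DK1} S. Dhadumia and M. A. Kumar, ``A generalized Cram\'er--Rao bound using information geometry,'' arXiv:2507.21022, 2025.
\bibitem{DK2} S. Dhadumia and M. A. Kumar, ``Cram\'er--Rao type bounds for generalized exponential families,'' arXiv:2610.27679, 2026.
\bibitem{DL} D. L. Donoho and R. C. Liu, ``The `automatic' robustness of minimum distance functionals,'' \emph{Ann. Statist.}, vol.~16, 1988.
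\bibitem{Eguchi} S. Eguchi, ``Geometry of minimum contrast,'' \emph{Hiroshima Math. J.}, vol.~22, 1992.
\bibitem{FG} P. C. Fishburn and R. L. Graham, ``Lexicographic Ramsey numbers,'' \emph{J. Combin. Theory Ser. A}, vol.~62, 1993.
\bibitem{GRS} R. L. Graham, B. L. Rothschild and J. H. Spencer, \emph{Ramsey Theory}, 2nd ed. Wiley, 1990.
\bibitem{JW} S. Jacka and J. Warren, ``Random orderings of the integers and card shuffling,'' \emph{Stochastic Process. Appl.}, vol.~117, 2007.
\bibitem{Kalai} G. Kalai, ``A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem,'' \emph{Adv. in Appl. Math.}, vol.~29, 2002.
\bibitem{Kallenberg} O. Kallenberg, \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.
\bibitem{Rohatgi} D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy and D. J. Foster, ``Computational-statistical tradeoffs at the next-token prediction barrier: autoregressive and imitation learning under misspecification,'' arXiv:2502.12465, 2025.
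\bibitem{Roy} S. Roy, S. Basu, A. Ghosh and A. Basu, ``Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators,'' arXiv:2607.04343, 2026.
\bibitem{Wits} H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, 1975.
\bibitem{Yatracos} Y. G. Yatracos, ``Rates of convergence of minimum distance estimators and Kolmogorov's entropy,'' \emph{Ann. Statist.}, vol.~13, 1985.
\end{thebibliography}
\end{document}
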